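# Beyond the Root-$n$ Rate: Estimation and Model Selection for Marginal Generalized Additive Models With Large Clusters and Rough Covariates

Claude

*Autonomous unpublished manuscript*

We study the marginal generalized additive model for $n$ subjects, each seen at $m$ equally spaced times in a fixed period. As $m$ grows, fits that ignore correlation typically stop improving at squared error $1/n$. We show that using the correlation removes this limit when the covariates are reversible diffusions. We assume a fixed number of covariates, $m\le n^a$ with $a<1$, and subexponential errors. The correlation matrix is unknown, does not depend on the covariates, and has eigenvalues bounded away from zero.

For the identity link, constant variance, and components with $r\ge2$ derivatives, the minimax squared error over all such matrices has order $(n\log^2m)^{-1}+(nm)^{-2r/(2r+1)}$. Under continuous-time AR-1 correlation with measurement error, $n\log^2m$ is replaced by $n\sqrt m$. One likelihood-free estimator attains both rates. It also attains them in logistic and Poisson log-linear models with at least two relevant covariates. We further find the order of the smallest components that can be selected consistently. Under Matérn-type correlation, when the first term of the rate dominates by more than a factor $\log^2n$, the estimated curves obey a central limit theorem in the supremum norm. The limit is efficient for Gaussian errors with constant variance.

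KEY WORDS: Dense longitudinal data; Functional central limit theorem; Minimax rate; Model selection; Polynomial spline; Unstructured correlation.

## 1. INTRODUCTION

Marginal models describe correlated responses through their first two moments (Liang and Zeger 1986). They are most useful when clusters are large and outcomes are discrete, since a joint likelihood is then hard to justify. Xue, Qu, and Zhou (2010) fitted the marginal generalized additive model by penalizing the quadratic inference function of Qu, Lindsay, and Li (2000). Their motivation was that correlation should make the curves more accurate and the selection of variables more powerful. Their simulations support this. Their theorems, however, concern bounded clusters and give the squared error $n^{-2r/(2r+1)}$, which working independence also attains. We ask how much can be gained from the correlation when clusters are large.

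For bounded clusters with nondegenerate covariance, the gain is a constant factor (Lin and Carroll 2000; Wang 2003). Efficient estimation of linear terms in additive models was developed by Cheng, Zhou, and Huang (2014) and Wang, Xue, Qu, and Liang (2014). Ma (2012) derived limit distributions for spline estimating equations with growing clusters.

When many visits fall in a fixed period, the usual benchmark is
$$
n^{-1}+(nm)^{-2r/(2r+1)}. \tag{1}
$$
Cai and Yuan (2011) proved that (1) is minimax for a mean function of randomly sampled times, and that it is attained without using the correlation. Related results include those of Zhang and Wang (2016), Kassi and Patilea (2025), and, for additive models, Zhang, Park, and Wang (2013). According to (1), visits beyond $n^{1/(2r)}$ per subject do not improve the rate.

We show that (1) is not the right benchmark for functions of covariates with rough trajectories. Take diffusion covariates and the identity link with constant variance, under the conditions summarized in the abstract. Then no correlation matrix can hold the first term of (1) above order $(n\log^2m)^{-1}$, and this bound is sharp. Under AR-1 correlation with measurement error, the term is $(n\sqrt m)^{-1}$. The same terms govern model selection. The upper bounds extend to other links and variance functions, apart from one exceptional direction that we identify and that does not affect selection. Under Matérn-type correlation and for sufficiently large clusters, an entire additive component is estimated at the same rate as a single linear coefficient.

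Two earlier ideas are related to this result. First, a linear coefficient can be learned by infill sampling when the covariate is rough enough relative to the error (Bolin and Wallin 2024; Datta and Stein 2025). The effective sample size $\sqrt m$ is also familiar from noisy observations of diffusions (Gloter and Jacod 2001; Bibinger, Hautsch, Malec, and Reiss 2014). Second, direct observations of derivatives can give parametric rates in nonparametric regression (Hall and Yatchew 2007; Dai and Chien 2017). No derivatives are observed in our model. We show that weighting by the inverse correlation matrix extracts the same kind of information, and that this can be done without knowing the matrix or the likelihood. We are not aware of earlier minimax rates or efficiency results for nonparametric components in this regime.

Section 2 sets out the model. Section 3 gives the estimator and the theorems. Section 4 works out continuous and binary examples, and Section 5 discusses the restrictions. All proofs are in the Appendix.

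## 2. A MARGINAL GENERALIZED ADDITIVE MODEL WITH LARGE CLUSTERS

Subject $i$ is seen at times $t_j=j/m$, $j=1,\dots,m$. The response is $Y_{ij}$ and the covariate is $\mathbf X_{ij}\in[0,1]^d$, with $d$ fixed. The clusters $(\mathbf Y_i,\mathbf X_i)$, $i=1,\dots,n$, are iid, and $m$ may grow with $n$.

Let $\mu$ be the known inverse link and $V$ the known variance function. Put $v=(V\circ\mu)^{1/2}$ and $w=\mu'/v$. The model is
$$
Y_{ij}=\mu\{\eta(\mathbf X_{ij})\}+v\{\eta(\mathbf X_{ij})\}e_{ij},\qquad
\eta(\mathbf x)=\alpha_0+\sum_{l=1}^d\alpha_l(x^{(l)}), \tag{2}
$$
where $\int_0^1\alpha_l=0$, $E(\mathbf e_i\mid\mathbf X_i)=0$, and $\operatorname{Cov}(\mathbf e_i\mid\mathbf X_i)=\mathbf R$. The unknown nonrandom matrix $\mathbf R$ combines the dispersion and the correlation. The *linear model* is the case $\mu(u)=u$, $V\equiv1$. Covariate $l$ is relevant if $\alpha_l\ne0$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L_2$ norm and inner product, $|\cdot|$ for the Euclidean norm, and $H^s$ for the Sobolev spaces. The operator $T_l$ integrates out all coordinates except $x^{(l)}$ and subtracts the mean, so that $T_l\eta=\alpha_l$. For a function $\psi$ on the cube, $\psi(\mathbf X_i)$ is the vector of its $m$ values. Define
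$$
q(\psi)=E\{\psi(\mathbf X_1)^T\mathbf R^{-1}\psi(\mathbf X_1)\},\qquad Q(h)=q\{w(\eta)h\}.
$$
For Gaussian errors with constant $V$ and known $\mathbf R$, the Fisher information in direction $h$ is $nQ(h)$.

## 3. METHODOLOGY AND THEORY

For $K$ a power of 2, divide $[0,1]$ into $K$ equal cells. Let $P_K$ be the $L_2$ projection onto functions that are polynomials of degree less than $r$ on each cell. Let $\mathcal S_K$ be the space of additive functions with such components. We use three resolutions:
$$
K\asymp(nm)^{1/(2r+1)},\qquad K_1\asymp(nm)^{2/(4r+1)},\qquad K_0\asymp n^{1/2}.
$$

### 3.1 An Initial Estimator and Its Correction

Set aside a group $\mathcal D_0$ of $n_0=\lfloor n/\log n\rfloor$ clusters. Let $\mathcal D_1$ contain the other $n_1$ clusters. With $\Lambda'=\mu$, the initial estimator ignores the correlation:
$$
\tilde\eta=\operatorname*{argmin}_{b\in\mathcal S_K}\sum_{i\in\mathcal D_0}\sum_j\big[\Lambda\{b(\mathbf X_{ij})\}-Y_{ij}b(\mathbf X_{ij})\big]. \tag{3}
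$$
Let $\tilde{\mathbf e}_i$ be the Pearson residuals from $\tilde\eta$. We use the unstructured estimate $\hat{\mathbf R}=n_0^{-1}\sum_{i\in\mathcal D_0}\tilde{\mathbf e}_i\tilde{\mathbf e}_i^T$, as Balan and Schiopu-Kratina (2005) did in parametric models. One scoring step is then taken in a larger spline space:
$$
\hat\eta=\tilde\eta+\operatorname*{argmin}_{b\in\mathcal S_{K_0}}\sum_{i\in\mathcal D_1}\big|\hat{\mathbf R}^{-1/2}\big[\tilde{\mathbf e}_i-\{w(\tilde\eta)b\}(\mathbf X_i)\big]\big|^2,
\qquad \hat\alpha_l=P_KT_l\hat\eta. \tag{4}
$$
The estimators are set to zero if they are undefined. The large space makes the approximation error negligible, and the final projection controls the variance.

We use the following conditions, in which $L$ is a constant.

(C1) Each $\mathbf X_{ij}$ has a density between $1/L$ and $L$. For some $\gamma\in(0,1)$, every pair $(X_{ij}^{(l)},X_{ik}^{(l)})$ with $j\ne k$ has a density bounded by $L|t_j-t_k|^{-\gamma}$.

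(C2) We have $|\alpha_0|\le L$. Each $\alpha_l$ has $r\ge2$ continuous derivatives, and those of orders $0,\dots,r$ are bounded by $L$. Also $\mu\in C^2(\mathbb R)$, $v\in C^1(\mathbb R)$, $\mu'>0$, and $v>0$.

(C3) The eigenvalues of $\mathbf R$ are at least $1/L$, and $E\{\exp(|e_{ij}|/L)\mid\mathbf X_i\}\le2$.

(C4) We have $2\le m\le n^a$ for a fixed $a<1$.

Condition (C3) places no structure on $\mathbf R$ and allows eigenvalues of order $m$. The symbols $\lesssim$, $\asymp$, $O_p$, and $o_p$ are uniform over models that satisfy the stated conditions with the same constants.

Let $\eta^*=\alpha_0+\sum_lP_{K_0}\alpha_l$. Let $\mathcal F$ be generated by $\mathcal D_0$ and all the covariates. For a linear functional $\ell$ on $\mathcal S_{K_0}$, put $\sigma^2(\ell)=\sup_{b\in\mathcal S_{K_0}}\ell(b)^2/Q(b)$.

**Theorem 1.** Under (C1)–(C4), simultaneously for all linear functionals $\ell$ on $\mathcal S_{K_0}$,
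$$
\big[E\{\ell(\hat\eta-\eta^*)\mid\mathcal F\}\big]^2=o_p(1)\frac{\sigma^2(\ell)}n,\qquad
\operatorname{Var}\{\ell(\hat\eta)\mid\mathcal F\}=\{1+o_p(1)\}\frac{\sigma^2(\ell)}n .
$$

Thus (4) performs as generalized least squares would with $\mathbf R$ known. It remains to find out how large $Q$ is.

### 3.2 Rates of Convergence

Call the covariates *diffusive* if $\mathbf X_{ij}=\mathbf X_i(t_j)$ for a stationary reversible diffusion reflected in the cube, with Dirichlet form
$$
\mathcal E(\psi)=\int\nabla\psi^T\mathbf D\,\nabla\psi\;\pi\,d\mathbf x,\qquad\psi\in H^1.
$$
The stationary density $\pi$ and the eigenvalues of $\mathbf D(\mathbf x)$ must be bounded away from zero and infinity. The coordinates may be dependent.

More generally, say that the covariates have *roughness* $\gamma\in(0,1)$ if, for all $\psi\in L_2$ and $j\ne k$,
$$
E\{\psi(\mathbf X_{1j})-\psi(\mathbf X_{1k})\}^2\asymp\Omega(\psi,|t_j-t_k|^{2\gamma}),\qquad
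\Omega(\psi,\tau)=\inf_g\{\|\psi-g\|^2+\tau\|\nabla g\|^2\}. \tag{5}
$$
This says that the covariates move a distance of about $\delta^\gamma$ in time $\delta$.

Diffusive covariates satisfy (5) with $\gamma=1/2$ by the spectral theorem. They satisfy (C1) by the Gaussian upper bound for heat kernels (Davies 1989). Independent fractional Brownian motions of index $\gamma$, started uniformly on $[0,2]$ and folded into $[0,1]$, also satisfy (C1) and (5). For them, (5) follows by expanding $\psi$ in cosines.

Say that $\mathbf R$ has *order* $s>1/2$ if, for all $\mathbf u\in\mathbb R^m$,
$$
\mathbf u^T\mathbf R^{-1}\mathbf u\asymp\min_f\Big[\sum_j\{u_j-f(t_j)\}^2+\|f\|_{H^s[0,1]}^2\Big]. \tag{6}
$$
This holds for measurement error of fixed variance plus a process whose reproducing kernel space is $H^s$. Matérn processes are examples, and continuous-time AR-1 correlation has $s=1$.

We consider two settings, each with its own factor $J$.

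(A) The covariates are diffusive and $\mathbf R$ is arbitrary. Put $J=\log^2m$.

(B) The covariates have roughness $\gamma$ and $\mathbf R$ has order $s>\gamma$. Put $J=m^{1-\gamma/s}$.

One direction is exceptional. If $h=1/w(\eta)$, then $Q(h)=\mathbf 1^T\mathbf R^{-1}\mathbf 1$, which need not grow with $m$. Let $\Delta$ be the $L_2$ distance from $1/w(\eta)$ to the additive functions, and let $\zeta_l=T_l\{1/w(\eta)\}$.

**Theorem 2.** Assume (C1)–(C4) and either (A) or (B). Let
$$
\varepsilon_n^2=(nJ)^{-1}+(nm)^{-2r/(2r+1)}.
$$
Then, for $l=1,\dots,d$,
$$
\|\hat\alpha_l-\alpha_l\|^2=O_p\Big(\varepsilon_n^2+\frac{\|\zeta_l\|^2}{n(1+J\Delta^2)}\Big),\qquad\|\zeta_l\|\lesssim\|\alpha_l\|. \tag{7}
$$
In particular, the squared error is $O_p(\varepsilon_n^2)$ if $w$ is constant, as in the linear model, or if $\Delta$ is bounded away from zero.

The estimator does not use $\gamma$, $s$, the covariate law, or knowledge of which setting holds.

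### 3.3 Model Selection

Split $\mathcal D_1$ into halves and compute (4) on each, obtaining $\hat\eta^{(1)}$ and $\hat\eta^{(2)}$. For a threshold $\lambda_n$, select
$$
\hat S=\big\{l:\langle P_{K_1}T_l\hat\eta^{(1)},P_{K_1}T_l\hat\eta^{(2)}\rangle>\lambda_n\big\}.
$$
Quadratic statistics of this type are standard in nonparametric testing (Ingster and Suslina 2003).

**Theorem 3.** Assume (C1)–(C4) and either (A) or (B). Let
$$
\rho_n^2=(nJ)^{-1}+(nm)^{-4r/(4r+1)}.
$$
If $\lambda_n/\rho_n^2\to\infty$ and every nonzero component has $\|\alpha_l\|^2\ge2\lambda_n$, then $P(\hat S=\{l:\alpha_l\neq0\})\to1$.

Theorem 3 requires no condition on $\Delta$.

### 3.4 Lower Bounds

In setting (A), a least favorable correlation is measurement error plus $1/f$ noise:
$$
R_{jk}=I(j=k)+\frac1{\log m}\sum_{\omega=-m}^m\frac{\cos\{\pi\omega(t_j-t_k)\}}{1+|\omega|}. \tag{8}
$$
Its diagonal is constant and bounded, so Gaussian errors with this covariance satisfy (C3) for large $L$.

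**Theorem 4.** Assume (C1), (C2), and (C4), and fix the covariate law. Consider any one of the following models, with $\mathbf R$ known:

(i) setting (A), with Gaussian errors, $V\equiv1$, and $\mathbf R$ given by (8);

(ii) setting (B), with Gaussian errors, $V\equiv1$, and any $\mathbf R$ of order $s$;

(iii) setting (B), with the binary logistic model of Section 4.2.

There is $c>0$ such that the following hold for large $n$.

(a) Every estimator $\check\alpha_l$ has $P(\|\check\alpha_l-\alpha_l\|\ge c\varepsilon_n)\ge c$ for some $\eta$ that satisfies (C2) and $\|\eta\|_\infty\le\varepsilon_n$.

(b) Every selection rule errs with probability at least $c$ for some $\eta$ that satisfies (C2) and whose nonzero components have norm at least $c\rho_n$.

For the functions in (a), the extra term in (7) is negligible. In the linear model it vanishes for every $\eta$, so $\varepsilon_n^2$ is the minimax rate in both settings.

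### 3.5 Limit Distribution and Efficiency

Let the covariates be diffusive. Put $\boldsymbol\Gamma_\lambda=(e^{-\lambda|t_j-t_k|})_{j,k}$ and
$$
N=n\operatorname{tr}(\mathbf R^{-1}\boldsymbol\Gamma_1).
$$
Suppose that $\Delta>0$ or that $w(\eta)$ is constant. Let $\mathcal H$ be the space of additive functions in $H^1$, with zero intercept in the latter case. Give it the squared norm $\mathcal E\{w(\eta)h\}$.

By Poincaré's inequality and the definition of $\Delta$, this norm is equivalent to the $H^1$ norm. Hence the evaluations $h\mapsto T_lh(x)$ are bounded on $\mathcal H$, and their representers are Hölder continuous in $x$. Let $\mathbb G=(\mathbb G_1,\dots,\mathbb G_d)$ be the continuous centered Gaussian process whose covariances are the inner products of these representers.

**Theorem 5.** Assume (C1)–(C4). Let the covariates come from a fixed diffusion as above, and let $\mathbf R$ have order $s>1/2$. Fix $\eta$ with $\Delta>0$ or with $w(\eta)$ constant. Suppose also that
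$$
E\big[\exp\{|\mathbf u^T\mathbf e_i|/L\}\mid\mathbf X_i\big]\le2\quad\text{whenever }\mathbf u^T\mathbf R\mathbf u=1, \tag{9}
$$
and that $nm^{1-1/(2s)}(nm)^{-2r/(2r+1)}\log^2n\to0$. Then $N\asymp nm^{1-1/(2s)}$, and the following hold.

(a) In the supremum norm, $\sqrt N(\hat\alpha_l-\alpha_l)_{l=1}^d$ converges weakly to $\mathbb G$. The same is true along $\eta+h/\sqrt N$ for every smooth $h\in\mathcal H$, so the estimator is regular.

(b) If the errors are Gaussian and $V\equiv1$, the limit law of any regular estimator is that of $\mathbb G$ plus an independent term. This holds even if $\mathbf R$ is known.

The correlation therefore enters the limit only through the number $N$.

## 4. EXAMPLES

### 4.1 Example 1: Continuous Response

Take the linear model with the errors of Diggle (1988): a random intercept, a Gaussian continuous-time AR-1 process, and measurement error. Then $s=1$. With diffusive covariates,
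$$
\varepsilon_n^2=(n\sqrt m)^{-1}+(nm)^{-2r/(2r+1)}.
$$
For $r=2$ and $m\asymp n^{0.8}$, this has order $n^{-1.4}$ and Theorem 5 applies. If the covariates are independent reflected Brownian motions, then $\mathbb G_l=\sqrt2\,(B_l-\int_0^1B_l)$ for independent Brownian motions $B_l$.

Ordinary least squares cannot do this. Let $b$ be $x^{(1)}$ minus its sample mean. By the normal equations, the empirical inner product of $b$ with the fitting error equals $(nm)^{-1}\sum_{i,j}b(\mathbf X_{ij})e_{ij}$. The random intercept alone gives this quantity a variance of order $1/n$. The empirical squared error of the centered fit is therefore at least of order $1/n$, for every $m$.

### 4.2 Example 2: Binary Response

For the logit link, $1/w(\eta)=2\cosh(\eta/2)$. Its mixed derivative in coordinates $l\ne l'$ is $\frac12\cosh(\eta/2)\alpha_l'\alpha_{l'}'$. Thus $\Delta>0$ whenever two covariates are relevant. The same holds for the Poisson log-linear model, where $1/w(\eta)=e^{-\eta/2}$.

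Binary data with correlation of any order $s>1/2$ can be constructed as follows. Let $\chi_{k\nu}$ be an orthonormal wavelet basis on $[0,1]$ of regularity greater than $s$, where $k$ is the level (Cohen, Daubechies, and Vial 1993). Let $\xi_{ik\nu}$ be iid with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of the covariates. Put
$$
U_i(t)=c_0\sum_{k,\nu}2^{-ks}\xi_{ik\nu}\chi_{k\nu}(t).
$$
Given $(\mathbf X_i,U_i)$, let the $Y_{ij}$ be independent Bernoulli variables with means
$$
\mu\{\eta(\mathbf X_{ij})\}+v\{\eta(\mathbf X_{ij})\}U_i(t_j).
$$
Since $\|U_i\|_\infty\lesssim c_0$, these means stay away from 0 and 1 when $c_0$ is small.

Model (2) then holds with $\mathbf R=\operatorname{Cov}(U_i)+\operatorname{diag}\{1-EU_i(t_j)^2\}$. The wavelet characterization of $H^s$ gives (6). Hoeffding's inequality, applied to the $\xi$'s and conditionally to the $Y$'s, gives (9) for a suitable constant.

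## 5. DISCUSSION

With rough covariates and large clusters, correlation changes the rates of estimation and selection, even when measurement error does not vanish. Over a short time the serial error changes little while the covariates move, so nearby visits measure the gradient of $\eta$. Additivity allows each coordinate of this gradient to be integrated in one dimension, which gives a parametric rate.

Several of the assumptions are essential.

- **Additivity.** In the Gaussian linear model under (B), Lemma 2 bounds the information for $\cos(\pi k_1x^{(1)})\cos(\pi k_2x^{(2)})$ by a multiple of $nJ(k_1^2+k_2^2)$. The reciprocals are not summable. By the van Trees inequality, a general two-way interaction cannot be estimated with mean squared error $O\{(nJ)^{-1}\}$.
- **Roughness.** If $\gamma>s$, the proof of Theorem 4 gives the lower bound $1/n$.
- **Correlation that is free of the covariates.** A subject-specific random slope on a covariate also restores the bound $1/n$.

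Other questions remain open. We have not treated growing $d$, clusters larger than $n$, or models that also contain baseline covariates or a time trend. We do not claim that the constant in Theorem 5 is optimal for discrete responses. Our lower bound for binary data concerns setting (B) and functions near $\eta=0$.

## APPENDIX: PROOFS OF THEOREMS

We use the matrix Chernoff inequality (Tropp 2012) in the following form. Let $G_1,\dots,G_k$ be iid nonnegative quadratic forms on a $p$-dimensional space, with positive definite mean $G$ and $G_i\le BG$. For $0<t<1$, their average lies between $(1-t)G$ and $(1+t)G$ except with probability at most $2p\exp\{-kt^2/(3B)\}$.

By (C3), the entries of $\mathbf R$ are bounded and its eigenvalues lie between $1/L$ and $Cm$. Hence
$$
\|\psi\|^2\lesssim q(\psi)\lesssim m\|\psi\|^2. \tag{A.1}
$$

At any resolution $K$, let $\phi$ range over the $L_2$-normalized Legendre polynomials of degree less than $r$ on a single cell of a single coordinate. Then $|\phi|\lesssim\sqrt K$, and (C1) gives
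$$
E\Big\{\frac1m\sum_j|\phi(\mathbf X_{1j})|\Big\}^2\lesssim\frac K{m^2}\Big(\frac mK+\frac1{K^2}\sum_{j\ne k}|t_j-t_k|^{-\gamma}\Big)\lesssim\frac1m+\frac1K. \tag{A.2}
$$

**Lemma 1.** Let $K$ be any resolution.

(a) Let $\nu$ be a measure with $\int b^2d\nu\asymp\|b\|^2$ on $\mathcal S_K$. Suppose that it gives mass $O(K^{-2})$ to each intersection of two cells in different coordinates. Then, for $b\in\mathcal S_K$,
$$
\|b\|_\infty\lesssim\sqrt K\max_\phi\Big|\int\phi b\,d\nu\Big|+\|b\|.
$$

(b) Under (C1)–(C3), $m\|b\|_\infty^2\lesssim(m+K)Q(b)$ for $b\in\mathcal S_K$.

*Proof.* (a) Write $b=\sum_lb_l$, with the intercept included in $b_1$, so that $\|b_l\|\le\|b\|$. Let $\beta$ be the restriction of $b_l$ to one cell. Then
$$
\|\beta\|^2\lesssim\int\beta^2d\nu=\int\beta b\,d\nu-\sum_{l'\ne l}\int\beta b_{l'}\,d\nu .
$$
The first term is $O(\|\beta\|\max_\phi|\int\phi b\,d\nu|)$. The suprema of $|b_{l'}|$ over its $K$ cells sum to $O(K\|b\|)$. So each remaining term is $O(\|\beta\|_\infty\|b\|/K)$. The bound $\|\beta\|_\infty\lesssim\sqrt K\|\beta\|$ finishes the argument.

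(b) Let $\nu$ be the average law of the $\mathbf X_{1j}$, and let $\mathbf u=\{\phi/w(\eta)\}(\mathbf X_1)$. By Cauchy–Schwarz and (A.2),
$$
\Big(\int\phi b\,d\nu\Big)^2\le m^{-2}E(\mathbf u^T\mathbf R\mathbf u)\,Q(b)\lesssim(m^{-1}+K^{-1})Q(b).
$$
Now apply (a) and (A.1). ∎

### Proof of Theorem 1

*Step 1: the initial estimator.* Put $\delta_n=\{n^{-1}+(nm)^{-2r/(2r+1)}\}^{1/2}\log n$. By (C4) and $r\ge2$,
$$
K\lesssim n^{2/5},\qquad K\delta_n^2\to0,\qquad m\delta_n^2\to0,\qquad nm(\delta_n^4+K_0^{-2r})\to0. \tag{A.3}
$$
We show that $\|\tilde\eta-\eta\|_\infty=O_p(\delta_n)$.

Let $\nu_0$ be the empirical covariate distribution in $\mathcal D_0$. Apply the matrix and scalar Chernoff inequalities to cluster averages. Since $K^2\log n=o(n_0)$, the measure $\nu_0$ satisfies the hypotheses of Lemma 1(a) with probability tending to 1.

Let $\eta_K=\alpha_0+\sum_lP_K\alpha_l$, so that $\|\eta_K-\eta\|_\infty\lesssim K^{-r}$. Define
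$$
S(b)=(n_0m)^{-1}\sum_{i\in\mathcal D_0}\sum_jb(\mathbf X_{ij})\big[Y_{ij}-\mu\{\eta_K(\mathbf X_{ij})\}\big].
$$
The approximation error contributes $O(K^{-r-1/2})$ to $S(\phi)$. The rest is an average of independent centered cluster terms. By (C3) and (A.2), their $p$th absolute moments, for $p\ge2$, are at most $p!\,C^pK^{(p-2)/2}(m^{-1}+K^{-1})$. Bernstein's inequality and a union bound give
$$
\sqrt K\max_\phi|S(\phi)|=O_p(\delta_n).
$$
By Cauchy–Schwarz, $|S(b)|\le O_p(\delta_n)\|b\|$ on $\mathcal S_K$.

Criterion (3), divided by $n_0m$, is convex and has derivative $-S$ at $\eta_K$. It is uniformly strongly convex on the ball $\|b-\eta_K\|\le K^{-1/2}$, where $b$ is uniformly bounded. Since $K\delta_n^2\to0$, its minimizer exists with probability tending to 1, and $\|\tilde\eta-\eta_K\|=O_p(\delta_n)$.

The normal equations read $\int\phi\,(\tilde\eta-\eta_K)\,\bar\mu'\,d\nu_0=S(\phi)$, where $\bar\mu'\asymp1$ is a mean value of $\mu'$. Lemma 1(a) with $d\nu=\bar\mu'd\nu_0$ now gives the bound in the supremum norm.

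*Step 2: the correlation matrix.* Truncate $\mathbf e_i$ to zero unless $\max_j|e_{ij}|\le\log^2n$. By (C3), both the probability of truncation and its effect on $E\mathbf e_i\mathbf e_i^T$ are smaller than any power of $1/n$. Matrix Chernoff with $B\lesssim m\log^4n$ shows that $n_0^{-1}\sum_{\mathcal D_0}\mathbf e_i\mathbf e_i^T=\{1+o_p(1)\}\mathbf R$ as quadratic forms.

By Step 1, $n_0^{-1}\sum_{\mathcal D_0}|\tilde{\mathbf e}_i-\mathbf e_i|^2=O_p(m\delta_n^2)=o_p(1)$. The eigenvalues of $\mathbf R$ are bounded below, so $\hat{\mathbf R}=\{1+o_p(1)\}\mathbf R$ as quadratic forms.

*Step 3: the Gram matrix.* Put
$$
\hat G_i(b)=\big|\hat{\mathbf R}^{-1/2}\{w(\tilde\eta)b\}(\mathbf X_i)\big|^2,\qquad\hat G=n_1^{-1}\sum_{i\in\mathcal D_1}\hat G_i .
$$
With $(\eta,\mathbf R)$ in place of $(\tilde\eta,\hat{\mathbf R})$, these forms have mean $Q$. By Lemma 1(b), they are bounded by $C(m+K_0)Q$ on $\mathcal S_{K_0}$. Their average is therefore $\{1+o_p(1)\}Q$.

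Replacing $\eta$ by $\tilde\eta$ changes the square root of this average by at most
$$
O_p(\delta_n)\Big\{n_1^{-1}\sum_i|b(\mathbf X_i)|^2\Big\}^{1/2}=O_p(\delta_n\sqrt m)\|b\|=o_p(1)Q(b)^{1/2},
$$
uniformly in $b$. Here we used matrix Chernoff once more, and then (A.1). Together with Step 2, this gives $\hat G=\{1+o_p(1)\}Q$ on $\mathcal S_{K_0}$.

*Step 4: the scoring step.* Taylor's formula gives
$$
\tilde{\mathbf e}_i=\{w(\tilde\eta)(\eta^*-\tilde\eta)\}(\mathbf X_i)+\mathbf F_i\mathbf e_i+\mathbf z_i .
$$
Here $\mathbf F_i$ is diagonal with entries $v(\eta)/v(\tilde\eta)=1+O_p(\delta_n)$. The entries of $\mathbf z_i$ are uniformly $O_p(\delta_n^2+K_0^{-r})$. Both $\mathbf F_i$ and $\mathbf z_i$ are $\mathcal F$-measurable.

Since $\eta^*-\tilde\eta\in\mathcal S_{K_0}$, we have $\hat\eta-\eta^*=Z+b_0$. The terms $Z$ and $b_0$ are the weighted least squares fits to the $\mathbf F_i\mathbf e_i$ and the $\mathbf z_i$, respectively. A least squares fit is a projection, so (A.3) gives
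$$
\hat G(b_0)\le n_1^{-1}\sum_i\mathbf z_i^T\hat{\mathbf R}^{-1}\mathbf z_i=o_p(1/n).
$$
Because $E(Z\mid\mathcal F)=0$, this proves the statement about the bias.

Let $u$ represent $\ell$ in the inner product of $\hat G$. Then
$$
\ell(Z)=n_1^{-1}\sum_{i\in\mathcal D_1}\{w(\tilde\eta)u\}(\mathbf X_i)^T\hat{\mathbf R}^{-1}\mathbf F_i\mathbf e_i. \tag{A.4}
$$
The operator norm of $\mathbf R^{-1/2}(\mathbf F_i-\mathbf I)\mathbf R^{1/2}$ is $O_p(\delta_n\sqrt m)=o_p(1)$, uniformly in $i$. The $i$th term of (A.4) therefore has conditional variance $\{1+o_p(1)\}\hat G_i(u)/n_1^2$. Summing and using $\hat G(u)=\{1+o_p(1)\}\sigma^2(\ell)$ proves the theorem.

For later use, Lemma 1(b) also shows that each term of (A.4) carries at most a fraction $O_p\{(m+K_0)/n\}$ of the total variance. ∎

### Bounds for the Information

**Lemma 2.** Let $0<\gamma<1$. Let $\mathbf u$ be a random vector with $Eu_j^2\le1$ and $E(u_j-u_k)^2\le|t_j-t_k|^{2\gamma}$. Then $E\mathbf u^T\mathbf R^{-1}\mathbf u$ is

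- $O(m^{1-\gamma/s})$ if $\mathbf R$ has order $s>\gamma$;
- $O(1)$ if $\mathbf R$ has order $s<\gamma$;
- $O(\log^2m)$ if $\gamma=1/2$ and $\mathbf R$ is given by (8).

*Proof.* Interpolate $\mathbf u$ linearly, keep it constant on $[0,t_1]$, and extend it to an even function $u$ of period 2. Then $E\{u(t)-u(t')\}^2\lesssim|t-t'|^{2\gamma}$. Parseval's identity for $u(\cdot+2^{-k-1})-u$ shows that its Fourier coefficients satisfy
$$
\sum_{2^k\le|\omega|<2^{k+1}}E|u_\omega|^2\lesssim4^{-k\gamma}.
$$

Let $\varphi$ be a real even Schwartz function with integral 1 and Fourier transform supported in $[-\pi,\pi]$. For $M\ge1$, the convolution $f=u*M\varphi(M\cdot)$ is a trigonometric polynomial of degree at most $M$. Minkowski's inequality and the last display give
$$
E\sum_j\{u_j-f(t_j)\}^2\lesssim mM^{-2\gamma},\qquad
E\sum_\omega(1+|\omega|)^{2s}|f_\omega|^2\lesssim\sum_{1\le2^k\le M}4^{k(s-\gamma)} .
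$$
For the first two claims, take $M=m^{1/(2s)}$ and use (6).

For (8), the ridge regression identity gives
$$
\mathbf u^T\mathbf R^{-1}\mathbf u\le\sum_j\{u_j-f(t_j)\}^2+\log m\sum_\omega(1+|\omega|)|f_\omega|^2
$$
whenever $f$ has degree at most $m$. Take $M=m$ and $s=\gamma=1/2$. ∎

By (5), Lemma 2 implies that in setting (B), and in setting (A) with the matrix (8),
$$
q(\psi)\lesssim J\|\psi\|_{H^1}^2. \tag{A.5}
$$

**Lemma 3.** In setting (A) or (B), every $\psi\in L_2$ can be written as $\psi=c+g_1+g_2+g_3$, where $c$ is constant and
$$
c^2+J\|g_1\|_{H^1}^2+\|g_2\|_{H^1}^2+\sqrt m\,\|g_2\|^2+m\|g_3\|^2\lesssim q(\psi).
$$
In setting (B), one can take $g_2=0$.

*Proof in setting (B).* For bounded $m$, take $g_3=\psi$ and use (A.1). Otherwise let $\kappa$ be a large fixed integer, and take an integer $p\asymp m^{1-1/(2s)}$ with $p\ge2$. Divide the visits into consecutive blocks $B$ of length $\kappa p$, dropping any remainder. Divide each block into $\kappa$ subblocks $B'$ of length $p$.

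Let $D_B(\mathbf u)$ be the residual sum of squares on $B$ after fitting a polynomial in time of degree less than $\lceil s\rceil$. On an interval of length $\tau$, a function $f$ is uniformly within $C\tau^{s-1/2}$ times its local $H^s$ seminorm of such a polynomial (Dupont and Scott 1980, with the Sobolev embedding). Therefore
$$
\sum_BD_B(f)\lesssim p(p/m)^{2s-1}\|f\|_{H^s}^2\lesssim\|f\|_{H^s}^2 .
$$
By (6) and the triangle inequality, $\sum_BD_B(\mathbf u)\lesssim\mathbf u^T\mathbf R^{-1}\mathbf u$.

Let $W_B(\mathbf u)=(2|B|)^{-1}\sum_{j,k\in B}(u_j-u_k)^2$, the sum of squares about the block mean. Rescale the block to unit length. By equivalence of norms on polynomials, the squared derivative of the fitted polynomial is at most $CW_B(\mathbf u)/|B|$. Consequently,
$$
\sum_{B'\subset B}W_{B'}(\mathbf u)\le2D_B(\mathbf u)+C\kappa^{-2}W_B(\mathbf u).
$$

Now take $\mathbf u=\psi(\mathbf X_1)$ and put $\Omega_0=\Omega\{\psi,(p/m)^{2\gamma}\}$. The function $\Omega(\psi,\tau)$ is nondecreasing in $\tau$, and $\Omega(\psi,\tau)/\tau$ is nonincreasing. By (5), the left side of the last display has mean at least $c'\kappa p\,\Omega_0$, while $EW_B\le C\kappa^{1+2\gamma}p\,\Omega_0$. These constants do not depend on $\kappa$. Since $\gamma<1$, a large $\kappa$ gives $ED_B\gtrsim\kappa p\,\Omega_0$.

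Summing over blocks yields
$$
q(\psi)\gtrsim m\Omega_0\asymp\inf_g\{m\|\psi-g\|^2+J\|\nabla g\|^2\}.
$$
For a minimizing $g$, put $c=\int g$, $g_1=g-c$, and $g_3=\psi-g$. Poincaré's inequality and (A.1) give the claim.

*Proof in setting (A).* Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $\mathcal E$ in $L_2(\pi)$. Poincaré's inequality gives $\lambda_1\gtrsim1$. If $\psi_k$ are the coefficients of $\psi$ in the eigenbasis, reversibility gives
$$
q(\psi)=\sum_k\Psi(\lambda_k)\psi_k^2,\qquad\Psi(\lambda)=\operatorname{tr}(\mathbf R^{-1}\boldsymbol\Gamma_\lambda). \tag{A.6}
$$
By Cauchy–Schwarz,
$$
\Psi(\lambda)\ge(\operatorname{tr}\boldsymbol\Gamma_\lambda^{1/2})^2/\operatorname{tr}\mathbf R\gtrsim(\operatorname{tr}\boldsymbol\Gamma_\lambda^{1/2})^2/m .
$$

Put $\varrho=e^{-\lambda/m}$. The matrix $(1-\varrho^2)\boldsymbol\Gamma_\lambda^{-1}$ is bounded above by the tridiagonal Toeplitz matrix with entries $1+\varrho^2$ and $-\varrho$. The $k$th smallest eigenvalue of the latter is at most $(1-\varrho)^2+(\pi k/m)^2$.

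For $0<\lambda\le m$, the $k$th largest eigenvalue of $\boldsymbol\Gamma_\lambda$ is thus at least a multiple of $m\lambda/(\lambda+k)^2$. For $\lambda>m$, all its eigenvalues are bounded below. It follows that
$$
\Psi(\lambda)\gtrsim\lambda\log^2\Big(1+\frac m{1+\lambda}\Big)\quad(0<\lambda\le m),\qquad\Psi(\lambda)\gtrsim m\quad(\lambda>m).
$$
Let $c,g_1,g_2,g_3$ be the parts of $\psi$ with eigenvalues in $\{0\}$, $(0,\sqrt m\,]$, $(\sqrt m,m]$, and $(m,\infty)$. The claim follows from (A.6) and (A.1). ∎

For $f\in L_2[0,1]$ with cosine coefficients $f_k$, put $\|f\|_{(t)}^2=\sum_{k\ge0}(1+k)^{2t}f_k^2$.

**Lemma 4.** In setting (A) or (B), for every additive $h$ and every $f\in L_2[0,1]$,
$$
\langle f,T_lh\rangle^2\lesssim Q(h)\Big\{\frac{\langle f,\zeta_l\rangle^2}{1+J\Delta^2}+\frac{\|f\|_{(-3/4)}^2}J+\frac{\|f\|^2}m\Big\}. \tag{A.7}
$$

*Proof.* Normalize $Q(h)=1$ and decompose $w(\eta)h$ by Lemma 3. Then
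$$
h=c/w(\eta)+(g_1+g_2+g_3)/w(\eta).
$$
Since $h$ is additive, $|c|\Delta\lesssim\|g_1+g_2+g_3\|\lesssim J^{-1/2}$. Hence $c^2\lesssim(1+J\Delta^2)^{-1}$.

The map $g\mapsto\bar g=T_l\{g/w(\eta)\}$ is bounded on $L_2$ and on $H^1$. Hölder's inequality gives $\|\bar g\|_{(3/4)}\lesssim\|\bar g\|^{1/4}\|\bar g\|_{H^1}^{3/4}$. Thus $\|\bar g_1\|_{(3/4)}^2\lesssim1/J$ and $\|\bar g_3\|^2\lesssim1/m$. In setting (A), we also have $\|\bar g_2\|_{(3/4)}^2\lesssim m^{-1/8}\lesssim1/J$. Now take the inner product of $f$ with $T_lh=c\zeta_l+\bar g_1+\bar g_2+\bar g_3$. ∎

### Proof of Theorem 2

We have
$$
\hat\alpha_l-\alpha_l=P_KT_l(\hat\eta-\eta^*)+(P_K\alpha_l-\alpha_l),
$$
and the second term is uniformly $O(K^{-r})$. Apply Theorem 1 and Lemma 4 to $\ell(h)=\langle f,T_lh\rangle$, and sum over an orthonormal basis $f$ of the range of $P_K$. Since $\sum_k(1+k)^{-3/2}<\infty$,
$$
E\{\|P_KT_l(\hat\eta-\eta^*)\|^2\mid\mathcal F\}=O_p\Big\{\frac{\|\zeta_l\|^2}{n(1+J\Delta^2)}+\frac1{nJ}+\frac K{nm}\Big\}.
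$$
This proves the rate.

Finally, $T_l\{1/w(\eta-\alpha_l)\}=0$, and $1/w$ is Lipschitz on bounded sets. Hence $\|\zeta_l\|\lesssim\|\alpha_l\|$. ∎

### Proof of Theorem 3

Theorem 1 applies to each half, with $n/2$ in place of $n$. For $k=1,2$, write
$$
P_{K_1}T_l\hat\eta^{(k)}=P_{K_1}\alpha_l+\beta_k+Z_k .
$$
Here $\beta_k$ is $\mathcal F$-measurable, and $Z_1,Z_2$ are conditionally independent and centered.

By Lemma 4, with probability tending to 1, both conditional covariance operators are bounded by a single operator $\mathbf C$ on the range of $P_{K_1}$. It satisfies
$$
\|\mathbf C\|_{\rm op}\lesssim\frac{\|\alpha_l\|^2}n+\frac1{nJ},\qquad
(\operatorname{tr}\mathbf C^2)^{1/2}\lesssim\frac{\|\alpha_l\|^2}n+\frac1{nJ}+\frac{\sqrt{K_1}}{nm}.
$$
On the same event, $\|\beta_k\|^2\le\|\mathbf C\|_{\rm op}$ and $E(\langle Z_1,Z_2\rangle^2\mid\mathcal F)\le\operatorname{tr}\mathbf C^2$. Also $\|P_{K_1}\alpha_l\|^2=\|\alpha_l\|^2+O(K_1^{-2r})$.

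Expanding the inner product shows that the selection statistic equals
$$
\|\alpha_l\|^2\{1+O_p(n^{-1/2})\}+O_p(\rho_n\|\alpha_l\|+\rho_n^2).
$$
This is $o_p(\lambda_n)$ if $\alpha_l=0$. It is $\|\alpha_l\|^2\{1+o_p(1)\}$ if $\|\alpha_l\|^2\ge2\lambda_n$. Since $d$ is fixed, the theorem follows. ∎

### Proof of Theorem 4

It suffices to obtain each term of $\varepsilon_n^2$ and $\rho_n^2$ separately.

*The term $(nJ)^{-1}$.* Compare $\eta=0$ with $\eta=\theta h$, where $h=x^{(l)}-1/2$ and $\theta^2=c_1/(nJ)$. In models (i) and (ii), the Kullback–Leibler divergence is $(n/2)\,q\{\mu(\theta h)-\mu(0)\}$. By (A.5), this is $O(c_1)$.

In model (iii), put $u_j=\theta h(\mathbf X_{1j})/2$. By Lemma 2 and (6), there is a function $f$, depending only on $\mathbf X_1$, such that
$$
\Xi=\sum_j\{u_j-f(t_j)\}^2+\|f\|_{H^s}^2\quad\text{satisfies}\quad E\Xi\lesssim J\theta^2 .
$$
Given $\mathbf X_1$, compare the law of $(U_1,\mathbf Y_1)$ under $\eta=0$ with the law of $(U_1+f,\mathbf Y_1)$ under $\eta=\theta h$.

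Adding $f$ shifts $\xi_{1k\nu}$ by $2^{ks}\langle f,\chi_{k\nu}\rangle/c_0$. The density of $\xi_{1k\nu}$ has finite Fisher information. So the laws of the first coordinates are at squared Hellinger distance $O(\|f\|_{H^s}^2)$.

For the logit link, $\mu(x)=1/2+x/4+O(x^2)$ and $v(x)=1/2+O(x^2)$. At a common value of the first coordinate, the success probabilities therefore differ by $\{u_j-f(t_j)\}/2+O(\theta^2)$.

The two joint laws are thus at squared Hellinger distance $O(\Xi+m\theta^4)$, and so are the two laws of $\mathbf Y_1$. For $n$ clusters, the squared distance is $O(nJ\theta^2+nm\theta^4)=O(c_1)+o(1)$.

For small $c_1$, the two hypotheses are at total variation distance at most $1/2$ in all three models. This gives the first term in both (a) and (b).

*The nonparametric terms.* In the Gaussian models, write $\mathbf e_i$ as the sum of a vector $U_i\sim N(0,\mathbf R-\mathbf I/L)$ and independent noise. In all three models, reveal the $U_i$. Their law does not depend on $\eta$. Given $(\mathbf X,U)$, the observations are independent Gaussian or Bernoulli variables. Their means are $C^2$ functions of $\eta(\mathbf X_{ij})$, and their variances $\sigma_{ij}^2$ under $\eta=0$ are bounded below.

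Divide coordinate $l$ into $k$ cells. On each cell, place a rescaled copy of a fixed smooth bump with integral zero, height $\tau=c_2k^{-r}$, and an arbitrary sign. For small $c_2$, the resulting functions satisfy (C2) and have norm of order $\tau$. Their divergence from $\eta=0$ is $O(nm\tau^2)$.

For $k=K$, this divergence is $O(c_2^2K)$. The Varshamov–Gilbert bound and Fano's inequality (Tsybakov 2009, sec. 2.6) then give the second term in (a).

For (b), take $k=K_1$ and independent uniform signs, and condition on $(\mathbf X,U)$. Let cell $I$ contain $n_I$ observations, and let $D_{ij}^\pm$ be their mean shifts under the two signs. Then $|D_{ij}^\pm|\lesssim\tau$ and $|D_{ij}^++D_{ij}^-|\lesssim\tau^2$. The chi-squared divergence of the mixture from the null in this cell satisfies
$$
1+\chi_I^2\le\frac14\sum_{\epsilon,\epsilon'\in\{+,-\}}\exp\Big(\sum_{(i,j)\text{ in }I}D_{ij}^\epsilon D_{ij}^{\epsilon'}/\sigma_{ij}^2\Big).
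$$
The four exponents are $O(n_I\tau^2)$, and their average is $O(n_I\tau^4)$. Hence $\chi_I^2\lesssim n_I^2\tau^4$ whenever $n_I\tau^2\le1$.

Since $K_1\le n$, we have $En_I^2\lesssim(nm/K_1)^2$. Thus $E\sum_In_I^2\tau^4\lesssim c_2^4$. The cells are conditionally independent, so the factors $1+\chi_I^2$ multiply. By Markov's inequality, the mixture is within total variation distance $1/2$ of the null when $c_2$ is small. This proves (b). ∎

### Proof of Theorem 5

Setting (B) holds with $\gamma=1/2$, and the growth condition forces $m\to\infty$. Put $J_*=\Psi(1)=N/n$.

*Step 1: the limit of the information.* For fixed $\lambda>0$, the kernel $e^{-\lambda|t|}-\lambda e^{-|t|}$ has spectral density proportional to
$$
\frac{\lambda(1-\lambda^2)}{(\lambda^2+\omega^2)(1+\omega^2)} .
$$
Up to sign, it is therefore the covariance of a mean-square differentiable process. Apply Lemma 2 to this process with any exponent in $(1/2,\min\{1,s\})$. It gives $\Psi(\lambda)-\lambda J_*=o(J)$. Also $\Psi(0)=O(1)$, by (6).

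Lemma 3 and (A.5), applied to the first nonconstant eigenfunction, give $\Psi(\lambda_1)\asymp J$. Hence $J_*\asymp J$, and $\Psi(\lambda_k)/J_*\to\lambda_k$ for each $k$. By (A.5), $\Psi(\lambda_k)/J_*\lesssim1+\lambda_k$.

Dominated convergence and Fatou's lemma in (A.6) now yield
$$
\frac{q(\psi)}{J_*}\to\mathcal E(\psi)\ \text{ for }\psi\in H^1,\qquad
\liminf_n\frac{q(\psi_n)}{J_*}\ge\mathcal E(\psi)\ \text{ if }\psi_n\to\psi\text{ weakly in }L_2. \tag{A.8}
$$
Here $\mathcal E=\infty$ outside $H^1$. This is convergence of forms in the sense of Mosco (1994).

*Step 2: finite-dimensional convergence.* Let $\ell(h)=\sum_l\langle f_l,T_lh\rangle$ for fixed $f_l\in L_2$. We claim that
$$
J_*\sigma^2(\ell)=\sup_{b\in\mathcal S_{K_0}}\Big\{2\ell(b)-\frac{Q(b)}{J_*}\Big\}\longrightarrow\sup_{h\in\mathcal H}\big[2\ell(h)-\mathcal E\{w(\eta)h\}\big]. \tag{A.9}
$$
The right side is the variance of $\sum_l\langle f_l,\mathbb G_l\rangle$.

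For smooth $h\in\mathcal H$, the spline projection $b$ has $Q(h-b)\lesssim mK_0^{-4}\to0$. Smooth functions are dense in $\mathcal H$, so the first part of (A.8) gives the lower limit in (A.9).

For the upper limit, let $b_n$ be the maximizer. Then $Q(b_n)/J_*=J_*\sigma^2(\ell)$, which is bounded by Lemma 4. If $\Delta>0$, the proof of Lemma 4 shows that $\|b_n\|$ is bounded. If $w(\eta)$ is constant, subtract the $\pi$-mean of $b_n$. This leaves $\ell$ unchanged and does not increase $Q$, by (A.6). The sequence is then bounded by Lemma 3. In either case, weak limit points are additive, and the second part of (A.8) proves (A.9).

By (9) and the last observation in the proof of Theorem 1, the sum (A.4) satisfies Lyapunov's condition given $\mathcal F$. Theorem 1 and (A.9) then show that $\sqrt N\ell(\hat\eta-\eta^*)$ converges in law to $\sum_l\langle f_l,\mathbb G_l\rangle$.

Put $\Upsilon_l=\sqrt NP_KT_l(\hat\eta-\eta^*)$. By the Cramér–Wold device, $(P_{2^k}\Upsilon_l)_l$ converges in law to $(P_{2^k}\mathbb G_l)_l$ for each fixed $k$.

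*Step 3: tightness.* The range of $P_{2^{k+1}}-P_{2^k}$ has an orthonormal basis with $r$ functions on each of $2^k$ cells. Each such $f$ has mean zero and satisfies $\|f\|_\infty\lesssim2^{k/2}$. Poincaré's inequality on the cell gives $\|f\|_{(-1)}\lesssim2^{-k}$. By Hölder's inequality, $\|f\|_{(-3/4)}\lesssim2^{-3k/4}$.

The first term in (A.7) is absorbed by the second, because either $\zeta_l=0$, or $\Delta>0$ and $\zeta_l\in H^1$. So, on an $\mathcal F$-measurable event of probability tending to 1, the conditional mean and standard deviation of every $\langle f,\Upsilon_l\rangle$ are $O\{2^{-3k/4}+(J/m)^{1/2}\}$. By (9), (A.4), and Bernstein's inequality, its conditional subexponential norm has the same bound.

Take maxima over cells and sum over levels. On that event,
$$
E\big(\|\Upsilon_l-P_{2^{k_0}}\Upsilon_l\|_\infty\mid\mathcal F\big)\lesssim\sum_{k\ge k_0}(k+1)2^{-k/4}+(KJ/m)^{1/2}\log n .
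$$
The last term tends to 0 by the growth condition. So does the approximation error $\sqrt N\|P_K\alpha_l-\alpha_l\|_\infty$. Finally, $P_{2^k}\mathbb G_l\to\mathbb G_l$ uniformly, because $\mathbb G_l$ is continuous. Letting $k_0\to\infty$ proves the weak convergence.

Replacing $\eta$ by $\eta+h/\sqrt N$ changes $Q(b)^{1/2}$ by $O\{(m/N)^{1/2}\}\|b\|=o(1)Q(b)^{1/2}$. Theorem 1 is uniform in $\eta$, so Steps 2 and 3 hold along this sequence. This proves (a).

*Step 4: efficiency.* For smooth $h\in\mathcal H$, let $\mathbf d_i=\{\mu(\eta+h/\sqrt N)-\mu(\eta)\}(\mathbf X_i)$. The Gaussian log-likelihood ratio is
$$
\sum_i\mathbf d_i^T\mathbf R^{-1}\mathbf e_i-\frac12\sum_i\mathbf d_i^T\mathbf R^{-1}\mathbf d_i .
$$
Replace $\mathbf d_i$ by $N^{-1/2}\{w(\eta)h\}(\mathbf X_i)$. The squared norms of the errors so made sum to $O(nm/N^2)=o(1)$. After this replacement, the second sum has mean tending to $\mathcal E\{w(\eta)h\}$, by (A.8), and variance $O(m/N)=o(1)$. The first sum is linear in $h$ and conditionally Gaussian, with variance equal to the second sum.

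The experiments are therefore locally asymptotically normal with the norm of $\mathcal H$. The local parameter $h\mapsto(T_lh)_l$ is a continuous linear map into $C[0,1]^d$. The convolution theorem (van der Vaart and Wellner 1996, thm. 3.11.2) states that every regular limit is then the Gaussian element determined by this map plus an independent term. That Gaussian element is $\mathbb G$, which proves (b). ∎
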